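# A Short Proof of the Description of Extremal Trajectories and Maxwell Strata in the Sub-Riemannian Problem on SH(2)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butt, Sachkov and Bhatti parametrized the extremal trajectories of the left-invariant sub-Riemannian problem on the group $\mathrm{SH}(2)$ and characterized the Maxwell strata generated by reflections of the vertical subsystem. We give a short proof of both results. Two conserved momenta reduce the horizontal subsystem to a single integral. In suitable global coordinates, each reflection acts on the endpoint of an extremal trajectory by the same diagonal sign matrix as on the covector at its midpoint. This gives one criterion for the Maxwell strata of all seven reflections, valid for every unit-speed extremal and proved without elliptic functions.

## 1 Introduction

The group $\mathrm{SH}(2)$ of motions of the pseudo-Euclidean plane carries one of the model structures in the classification of left-invariant sub-Riemannian structures on 3-dimensional Lie groups [1]. Butt, Sachkov and Bhatti [2] studied it by the method of Moiseev and Sachkov for $\mathrm{SE}(2)$ [3]. Their main results are a parametrization of the extremal trajectories [2, Theorems 5.1–5.5] and a general description of the Maxwell strata generated by reflections [2, Proposition 7.3]. These are the starting point for their later work on conjugate points and the cut locus [4], [5].

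In [2] the horizontal subsystem is integrated separately for each type of motion, with the help of tables of elliptic integrals. The reflected trajectories are described by seven sets of formulas. Fixed points of the reflections are then found separately in the image and in the preimage of the exponential mapping, the latter by half-argument and addition formulas for Jacobi functions.

There are other approaches to parts of this argument. Mazhitova [6] integrated an equivalent problem on $\mathrm{SOLV}^-$ by inverting an elliptic integral for the height. Podobryaev [7] extended symmetries of the vertical subsystem to the exponential mapping for a wide class of Lie groups. For time-reversing symmetries his proof uses symplectic reduction and reconstruction on an open dense set of covectors. Da Silva, Grama, Novaes and Quispe Tusco [8] obtained symmetries from integral representations of the trajectories, for a class of solvable groups that excludes $\mathrm{SH}(2)$.

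We prove both results of [2] in full, as Theorems 4.1 and 6.1. Each follows from one elementary proposition. Proposition 4.2 integrates the horizontal subsystem for all types of motion at once. Proposition 5.1 treats all seven reflections by one substitution in one integral. The Jacobi functions enter only through their definitions, derivatives and two quadratic relations.

Several ingredients are known. The use of conserved momenta is classical; see [6], [9] and [10] in the sub-Riemannian setting. Proposition 4.2 contains the counterpart of the first integral used by Troyanov [11, Lemma 3.2], following Grayson, for Riemannian geodesics in Sol. The elliptic coordinates, the reflections and the functions $R_1,R_2$ come from [2], [3]. Working at the midpoint of an arc is a device from Sachkov's papers [3], [12], and [2] notes that the reflections act pointwise there. Our contribution is the shorter argument, in particular formula (5.3) and its use for all reflections together.

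Sections 2 and 3 state the problem and derive the Hamiltonian system. Section 4 gives the parametrization. Sections 5 and 6 treat the symmetries and the Maxwell strata, and Section 7 concludes.

## 2 Problem Statement

We use global coordinates $q=(x,y,z)$ on

$$
M=\mathrm{SH}(2)=\left\{\begin{pmatrix}\cosh z&\sinh z&x\\ \sinh z&\cosh z&y\\0&0&1\end{pmatrix}\ \middle|\ x,y,z\in\mathbb R\right\}.
$$

The sub-Riemannian problem is

$$
\dot x=u_1\cosh z,\qquad \dot y=u_1\sinh z,\qquad \dot z=u_2,\qquad (u_1,u_2)\in\mathbb R^2,
$$

$$
q(0)=(0,0,0),\qquad q(t_1)=q_1,\qquad \int_0^{t_1}\sqrt{u_1^2+u_2^2}\,dt\to\min .
$$

## 3 Pontryagin Maximum Principle

Let $p_x,p_y,p_z$ be the canonical momenta, and put

$$
h_1=p_x\cosh z+p_y\sinh z,\qquad h_2=p_z,\qquad h_0=p_x\sinh z+p_y\cosh z. \tag{3.1}
$$

Along an abnormal extremal we have $h_1=h_2=0$ and $h_0\ne0$. Differentiation gives $u_2h_0=u_1h_0=0$, so the trajectory is constant. By the Pontryagin Maximum Principle [13], every unit-speed minimizer is therefore the projection of a trajectory of the Hamiltonian $H=\frac12(h_1^2+h_2^2)$ on the level $H=\frac12$.

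Since $H$ does not depend on $x,y$, the momenta $p_x,p_y$ are constant. The other Hamiltonian equations give the vertical and horizontal subsystems

$$
\dot h_1=h_2h_0,\qquad \dot h_2=-h_1h_0,\qquad \dot h_0=h_1h_2, \tag{3.2}
$$

$$
\dot x=h_1\cosh z,\qquad \dot y=h_1\sinh z,\qquad \dot z=h_2. \tag{3.3}
$$

System (3.2) preserves $h_1^2+h_2^2$ and $\rho=\sqrt{h_2^2+h_0^2}$, so its solutions are bounded and exist for all time. The initial covectors form the cylinder

$$
C=\{\lambda=(h_1,h_2,h_0)\mid h_1^2+h_2^2=1\}.
$$

For $\lambda\in C$, let $\lambda_t=(h_1(t),h_2(t),h_0(t))$ and $q_t=(x_t,y_t,z_t)$ solve (3.2), (3.3) with $\lambda_0=\lambda$ and $q_0=(0,0,0)$. The exponential mapping is

$$
\mathrm{Exp}:N=C\times(0,\infty)\to M,\qquad \mathrm{Exp}(\lambda,t)=q_t .
$$

The pendulum variables $(\gamma,c)$ of [2] are given by $\lambda=(\cos\frac\gamma2,\sin\frac\gamma2,-\frac c2)$. The energy of the pendulum is $\frac{c^2}{2}-\cos\gamma=2\rho^2-1$.

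## 4 Parametrization of Extremal Trajectories

### 4.1 Decomposition of the Initial Cylinder

The cylinder $C$ is the disjoint union of the sets

$$
C_1=\{0<\rho<1\},\qquad C_2=\{\rho>1\},\qquad C_3=\{\rho=1,\ h_0\neq0\},
$$

$$
C_4=\{(\pm1,0,0)\},\qquad C_5=\{(0,\pm1,0)\}.
$$

We put $s_1=\operatorname{sgn}h_1$ on $C_1\cup C_3$ and $s_2=-\operatorname{sgn}h_0$ on $C_2\cup C_3$.

### 4.2 Elliptic Coordinates and the Vertical Subsystem

Let $k=\rho$ on $C_1$ and $k=1/\rho$ on $C_2$, and let $k'^2=1-k^2$. We use the following facts about the Jacobi functions of modulus $k$ [14]. The pair $(\operatorname{sn},\operatorname{cn})$ runs over the unit circle, $\operatorname{dn}=\sqrt{1-k^2\operatorname{sn}^2}>0$, and

$$
\operatorname{sn}'=\operatorname{cn}\operatorname{dn},\qquad \operatorname{cn}'=-\operatorname{sn}\operatorname{dn},\qquad \operatorname{dn}'=-k^2\operatorname{sn}\operatorname{cn}. \tag{4.1}
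$$

It follows that $\operatorname{dn}^2-k^2\operatorname{cn}^2=k'^2$, so $\operatorname{dn}\pm k\operatorname{cn}>0$. We write $\mathrm E(\psi)=\int_0^\psi\operatorname{dn}^2v\,dv$.

**Proposition 4.1.** *For each $\lambda\in C_1\cup C_2\cup C_3$ there is $\varphi\in\mathbb R$ such that*

$$
\lambda_t=\begin{cases}
(s_1\operatorname{dn}\psi_t,\ \ s_1k\operatorname{sn}\psi_t,\ \ -k\operatorname{cn}\psi_t), & \psi_t=\varphi+t, & \lambda\in C_1,\\[2pt]
(\operatorname{cn}\psi_t,\ \ s_2\operatorname{sn}\psi_t,\ \ -\frac{s_2}{k}\operatorname{dn}\psi_t), & \psi_t=(\varphi+t)/k, & \lambda\in C_2,\\[2pt]
(s_1\operatorname{sech}\psi_t,\ \ s_1s_2\tanh\psi_t,\ \ -s_2\operatorname{sech}\psi_t), & \psi_t=\varphi+t, & \lambda\in C_3.
\end{cases} \tag{4.2}
$$

*Proof.* These curves solve (3.2), by (4.1) and the derivatives of $\tanh$ and $\operatorname{sech}$. It remains to match the initial value. On $C_1$ the point $(s_1h_2/k,-h_0/k)$ lies on the unit circle, and on $C_2$ so does $(s_2h_2,h_1)$. Choose $\varphi$ so that this point is $(\operatorname{sn}\psi_0,\operatorname{cn}\psi_0)$. On $C_3$ we have $|h_2|<1$, and we choose $\varphi$ with $\tanh\varphi=s_1s_2h_2$. The remaining components then agree, by $h_1^2+h_2^2=1$, $h_2^2+h_0^2=\rho^2$ and the choice of $s_1,s_2$. $\square$

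The pair $(\varphi,k)$, with $k=1$ on $C_3$, gives the elliptic coordinates of [2].

### 4.3 Integration of the Horizontal Subsystem

**Proposition 4.2.** *Let $\lambda\in C$ and $\sigma=\pm1$. Put $a_\sigma=h_1(0)+\sigma h_0(0)$ and $I_t=\int_0^th_1^2\,ds$. Then*

$$
h_1(t)+\sigma h_0(t)=a_\sigma e^{\sigma z_t}, \tag{4.3}
$$

$$
x_t+\sigma y_t=\begin{cases}\dfrac{I_t-\sigma\,(h_2(t)-h_2(0))}{a_\sigma}, & a_\sigma\ne0,\\[8pt] h_1(0)\,t, & a_\sigma=0.\end{cases} \tag{4.4}
$$

*Proof.* By (3.1), $h_1+\sigma h_0=(p_x+\sigma p_y)e^{\sigma z}$. This is (4.3), since $p_x,p_y$ are constant and $z_0=0$. By (3.3), $\dot x+\sigma\dot y=h_1e^{\sigma z}$. Hence

$$
a_\sigma(\dot x+\sigma\dot y)=h_1(h_1+\sigma h_0)=h_1^2-\sigma\dot h_2,
$$

which gives (4.4) when $a_\sigma\neq0$. If $a_\sigma=0$, adding the two equations (4.3) gives $h_1(t)=h_1(0)e^{-\sigma z_t}$, so $\dot x+\sigma\dot y=h_1(0)$. $\square$

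The parametrization now follows by substituting (4.2) into (4.3) and (4.4). We write $\Delta f=f(\psi_t)-f(\psi_0)$, and on $C_1\cup C_2$ we put

$$
w=\frac1{\operatorname{dn}\psi_0-k\operatorname{cn}\psi_0},\qquad \bar w=\frac1{\operatorname{dn}\psi_0+k\operatorname{cn}\psi_0}=\frac1{k'^2w}.
$$

**Theorem 4.1.** *The unit-speed extremal trajectories starting at the identity are as follows.*

*Case 1: $\lambda\in C_1$.*

$$
\begin{aligned}
x_t&=\tfrac{s_1}2\big[(w+\bar w)\,\Delta\mathrm E+k(\bar w-w)\,\Delta\operatorname{sn}\big],\\
y_t&=\tfrac12\big[(w-\bar w)\,\Delta\mathrm E-k(w+\bar w)\,\Delta\operatorname{sn}\big],\\
z_t&=s_1\ln\big[w(\operatorname{dn}\psi_t-k\operatorname{cn}\psi_t)\big].
\end{aligned}
$$

*Case 2: $\lambda\in C_2$. With $D=\Delta\mathrm E-k'^2(\psi_t-\psi_0)$,*

$$
\begin{aligned}
x_t&=\tfrac12\big[(\bar w-w)D+k(w+\bar w)\,\Delta\operatorname{sn}\big],\\
y_t&=\tfrac{s_2}2\big[-(w+\bar w)D+k(w-\bar w)\,\Delta\operatorname{sn}\big],\\
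z_t&=s_2\ln\big[w(\operatorname{dn}\psi_t-k\operatorname{cn}\psi_t)\big].
\end{aligned}
$$

*Case 3: $\lambda\in C_3$. With $w=\cosh\varphi$,*

$$
x_t=\tfrac{s_1}2\Big[\frac tw+w\,\Delta\tanh\Big],\qquad y_t=\tfrac{s_2}2\Big[\frac tw-w\,\Delta\tanh\Big],\qquad z_t=-s_1s_2\ln[w\operatorname{sech}\psi_t].
$$

*Case 4: $\lambda=(\pm1,0,0)\in C_4$. Then $q_t=(\pm t,0,0)$.*

*Case 5: $\lambda=(0,\pm1,0)\in C_5$. Then $q_t=(0,0,\pm t)$.*

*Proof.* In Cases 4 and 5 the covector is an equilibrium of (3.2), and (3.3) gives the result at once. In Cases 1–3, take $\sigma$ as in the table below. The next four rows come from (4.2); for $I_t$ on $C_2$ we use $k^2\operatorname{cn}^2=\operatorname{dn}^2-k'^2$. The last two rows are (4.4) for $\sigma$ and $-\sigma$.

| | $C_1$ | $C_2$ | $C_3$ |
|---|---|---|---|
| $\sigma$ | $s_1$ | $s_2$ | $-s_1s_2$ |
| $h_1+\sigma h_0$ | $s_1(\operatorname{dn}-k\operatorname{cn})$ | $-(\operatorname{dn}-k\operatorname{cn})/k$ | $2s_1\operatorname{sech}$ |
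| $h_1-\sigma h_0$ | $s_1(\operatorname{dn}+k\operatorname{cn})$ | $(\operatorname{dn}+k\operatorname{cn})/k$ | $0$ |
| $I_t$ | $\Delta\mathrm E$ | $D/k$ | $\Delta\tanh$ |
| $\sigma(h_2(t)-h_2(0))$ | $k\Delta\operatorname{sn}$ | $\Delta\operatorname{sn}$ | $-\Delta\tanh$ |
| $x_t+\sigma y_t$ | $s_1w(\Delta\mathrm E-k\Delta\operatorname{sn})$ | $-w(D-k\Delta\operatorname{sn})$ | $s_1w\,\Delta\tanh$ |
| $x_t-\sigma y_t$ | $s_1\bar w(\Delta\mathrm E+k\Delta\operatorname{sn})$ | $\bar w(D+k\Delta\operatorname{sn})$ | $s_1t/w$ |

The half-sum and half-difference of the last two rows give $x_t$ and $\sigma y_t$. The row $h_1+\sigma h_0$ and (4.3) give $z_t$. $\square$

## 5 Discrete Symmetries

### 5.1 Reflections of the Vertical Subsystem

In the coordinates $(h_1,h_2,h_0)$, the reflections of [2] are the seven nontrivial sign matrices $\varepsilon^i=\operatorname{diag}(e_1,e_2,e_0)$:

| $i$ | $\varepsilon^i(\gamma,c)$ | $(e_1,e_2,e_0)$ |
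|---|---|---|
| 1 | $(\gamma,-c)$ | $(+,+,-)$ |
| 2 | $(-\gamma,c)$ | $(+,-,+)$ |
| 3 | $(-\gamma,-c)$ | $(+,-,-)$ |
| 4 | $(\gamma+2\pi,c)$ | $(-,-,+)$ |
| 5 | $(\gamma+2\pi,-c)$ | $(-,-,-)$ |
| 6 | $(2\pi-\gamma,c)$ | $(-,+,+)$ |
| 7 | $(2\pi-\gamma,-c)$ | $(-,+,-)$ |

As in [2], they act on $N$ by $(\lambda,t)\mapsto(\lambda^i,t)$, where

$$
\lambda^i=\begin{cases}\varepsilon^i\lambda, & \det\varepsilon^i=1\quad(i=3,4,7),\\ \varepsilon^i\lambda_t, & \det\varepsilon^i=-1\quad(i=1,2,5,6).\end{cases} \tag{5.1}
$$

### 5.2 Reflections as Symmetries of the Exponential Mapping

Define

$$
R_1=y\cosh\frac z2-x\sinh\frac z2,\qquad R_2=x\cosh\frac z2-y\sinh\frac z2,\qquad F(q)=(R_2,\,z,\,R_1).
$$

For fixed $z$, the linear map $(x,y)\mapsto(R_2,R_1)$ has determinant $1$. Thus $F:M\to\mathbb R^3$ is a bijection.

**Proposition 5.1.** *For all $(\lambda,t)\in N$ and $i=1,\dots,7$,*

$$
(\lambda^i)_{t/2}=\varepsilon^i\lambda_{t/2},\qquad F(\mathrm{Exp}(\lambda^i,t))=\varepsilon^iF(\mathrm{Exp}(\lambda,t)). \tag{5.2}
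$$

*Proof.* Let $d=e_1e_2e_0$. Put $r(s)=s$ if $d=1$, and $r(s)=t-s$ if $d=-1$. Each right-hand side in (3.2) is, up to sign, the product of the other two variables, and $de_j$ is the product of the other two signs. Since $\dot r=d$, the curve $s\mapsto\varepsilon^i\lambda_{r(s)}$ solves (3.2). By (5.1) it starts at $\lambda^i$, so

$$
(\lambda^i)_s=\varepsilon^i\lambda_{r(s)}.
$$

Taking $s=t/2$ gives the first identity.

For the second, let $\zeta(s)=z_s-z_t/2$. Insert $x_t=\int_0^th_1\cosh z_s\,ds$ and $y_t=\int_0^th_1\sinh z_s\,ds$ into the definitions of $R_1,R_2$. This gives

$$
F(q_t)=\int_0^t\big(h_1\cosh\zeta,\ \ h_2,\ \ h_1\sinh\zeta\big)\,ds. \tag{5.3}
$$

The function $\zeta$ is the unique primitive of $h_2$ with $\zeta(0)+\zeta(t)=0$. For $\lambda^i$, the corresponding primitive of $e_2h_2(r(s))$ is therefore

$$
de_2\,\zeta(r(s))=e_1e_0\,\zeta(r(s)).
$$

As $\cosh$ is even and $\sinh$ is odd, the integrand of (5.3) for $\lambda^i$ at time $s$ is

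$$
\big(e_1h_1\cosh\zeta,\ \ e_2h_2,\ \ e_0h_1\sinh\zeta\big)\big|_{r(s)}.
$$

The substitution $s\mapsto r(s)$ preserves integrals over $[0,t]$, which proves the second identity. $\square$

## 6 Maxwell Strata Corresponding to the Reflections

The Maxwell stratum of the reflection $\varepsilon^i$ is

$$
\mathrm{MAX}^i=\{(\lambda,t)\in N\mid \lambda^i\ne\lambda,\ \ \mathrm{Exp}(\lambda^i,t)=\mathrm{Exp}(\lambda,t)\}.
$$

For $\lambda\in C_1\cup C_2\cup C_3$ put $\tau=\psi_{t/2}$. Thus $\tau=\varphi+t/2$ on $C_1\cup C_3$ and $\tau=(\varphi+t/2)/k$ on $C_2$, as in [2].

**Theorem 6.1.** *Let $\nu=(\lambda,t)\in N$ and $q=(x,y,z)=\mathrm{Exp}(\nu)$. For every $i=1,\dots,7$,*

$$
\nu\in\mathrm{MAX}^i\iff \varepsilon^iF(q)=F(q)\quad\text{and}\quad\varepsilon^i\lambda_{t/2}\ne\lambda_{t/2}. \tag{6.1}
$$

*In particular, for $\lambda\in C_1\cup C_2\cup C_3$:*

$$
\begin{aligned}
(1)\quad \nu\in\mathrm{MAX}^1&\iff\begin{cases}R_1(q)=0,\ \operatorname{cn}\tau\ne0, & \lambda\in C_1,\\ R_1(q)=0, & \lambda\in C_2\cup C_3;\end{cases}\\[4pt]
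(2)\quad \nu\in\mathrm{MAX}^2&\iff\begin{cases}z=0,\ \operatorname{sn}\tau\ne0, & \lambda\in C_1\cup C_2,\\ z=0,\ \tau\ne0, & \lambda\in C_3;\end{cases}\\[4pt]
(3)\quad \nu\in\mathrm{MAX}^6&\iff\begin{cases}R_2(q)=0,\ \operatorname{cn}\tau\ne0, & \lambda\in C_2,\\ R_2(q)=0, & \lambda\in C_1\cup C_3.\end{cases}
\end{aligned}
$$

*Proof.* The map $F$ and the flow map $\lambda\mapsto\lambda_{t/2}$ are injective, so (6.1) follows from (5.2). Each of $\varepsilon^1,\varepsilon^2,\varepsilon^6$ changes exactly one sign. For these reflections (6.1) reads

$$
\begin{aligned}
\nu\in\mathrm{MAX}^1&\iff R_1(q)=0,\quad h_0(t/2)\ne0,\\
\nu\in\mathrm{MAX}^2&\iff z=0,\quad h_2(t/2)\ne0,\\
\nu\in\mathrm{MAX}^6&\iff R_2(q)=0,\quad h_1(t/2)\ne0.
\end{aligned}
$$

Now read off $\lambda_{t/2}$ from (4.2). The functions $\operatorname{dn}$ and $\operatorname{sech}$ have no real zeros, and $\tanh\tau=0$ only for $\tau=0$. This gives (1)–(3). $\square$

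## 7 Conclusion

The parametrization of extremal trajectories on $\mathrm{SH}(2)$ follows from the conservation of $p_x$ and $p_y$. The description of the Maxwell strata follows from the fact that $(R_2,z,R_1)$ at the endpoint and $(h_1,h_2,h_0)$ at the midpoint undergo the same sign changes. Criterion (6.1) is independent of Section 4, and it also covers the reflections $\varepsilon^3,\varepsilon^4,\varepsilon^5,\varepsilon^7$ and the equilibria $C_4\cup C_5$. The location of the zeros of $R_1$, $R_2$ and $z$ along trajectories, and the cut locus, are the subject of [4], [5] and are not reproved here.

## References

1. A. Agrachev, D. Barilari. Sub-Riemannian structures on 3D Lie groups. *J. Dyn. Control Syst.* 18 (2012), 21–44.
2. Y. A. Butt, Yu. L. Sachkov, A. I. Bhatti. Extremal trajectories and Maxwell strata in sub-Riemannian problem on group of motions of pseudo-Euclidean plane. *J. Dyn. Control Syst.* 20 (2014); arXiv:1305.1338.
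3. I. Moiseev, Yu. L. Sachkov. Maxwell strata in sub-Riemannian problem on the group of motions of a plane. *ESAIM: COCV* 16 (2010), 380–399.
4. Y. A. Butt, Yu. L. Sachkov, A. I. Bhatti. Maxwell strata and conjugate points in the sub-Riemannian problem on the Lie group SH(2). *J. Dyn. Control Syst.* 22 (2016), 747–770.
5. Y. A. Butt, Yu. L. Sachkov, A. I. Bhatti. Cut locus and optimal synthesis in sub-Riemannian problem on the Lie group SH(2). *J. Dyn. Control Syst.* 23 (2017), 155–196.
6. A. D. Mazhitova. Sub-Riemannian geodesics on the three-dimensional solvable non-nilpotent Lie group SOLV⁻. arXiv:1108.4097.
7. A. V. Podobryaev. Symmetries in left-invariant optimal control problems. arXiv:1807.09145.
8. A. Da Silva, L. Grama, D. D. Novaes, M. Quispe Tusco. Maxwell strata in the sub-Riemannian problem on solvable, nonnilpotent regular three-dimensional Lie groups. arXiv:2602.17782.
9. A. P. Mashtakov, Yu. L. Sachkov. Superintegrability of sub-Riemannian problems on unimodular 3D Lie groups. arXiv:1405.1716.
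10. R. Duits, A. Ghosh, T. Dela Haije, A. Mashtakov. On sub-Riemannian geodesics in SE(3) whose spatial projections do not have cusps. arXiv:1305.6061.
11. M. Troyanov. The choreography of geodesics in SOL. arXiv:2601.03726.
12. Yu. L. Sachkov. Maxwell strata in the Euler elastic problem. *J. Dyn. Control Syst.* 14 (2008), 169–234.
13. A. A. Agrachev, Yu. L. Sachkov. *Control Theory from the Geometric Viewpoint.* Springer, 2004.
14. E. T. Whittaker, G. N. Watson. *A Course of Modern Analysis.* Cambridge University Press, 1996.
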